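# How Many Nonlinear Reactions Single Out the Classical Entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master equations have many universal Lyapunov functions, which order distributions in very different ways. Every finite nonlinear mechanism also has universal Lyapunov functions other than the relative entropy $H$. We ask how much nonlinearity forces all of them to resemble $H$, and show that one reaction suffices for any number of states.

Consider $n$ states, all transitions $A_i\rightleftharpoons A_j$, and one mass action reaction that conserves the number of particles and changes at least three components. Let the ratios of the equilibrium probabilities be at most $\Lambda$. Then every convex universal Lyapunov function $F$ satisfies $F(P^*+\kappa(Q-P^*))\le F(P)$ whenever $H(Q)\le H(P)$. The constant $\kappa>0$ depends on the reaction and on $\Lambda$, but not on $n$. No trace form, symmetry or smoothness of $F$ is assumed.

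Without the reaction no such constant exists, and with it one cannot in general take $\kappa=1$. For densities bounded above and below, the dilation disappears as $n\to\infty$: any fixed gap in $H$ eventually determines the order of the values of every $F$.

## 1. The Problem

The relative entropy
$$H(P)=\sum_i p_i\ln\frac{p_i}{p_i^*}$$
does not increase along any master equation with equilibrium $P^*$. The same holds for all the $f$-divergences of Rényi, Csiszár and Morimoto [1–3]. These functions disagree strongly with each other. Two distributions on $n$ states can have the same $H$ while their total variation distances from $P^*$ differ by a factor of order $\sqrt n$.

Gorban [4] characterized the convex universal Lyapunov functions of linear and nonlinear mechanisms by his partial equilibria criterion. He observed that all nonlinear mechanisms together leave essentially only $H$. For each finite mechanism he constructed other functions by peeling the sublevel sets near the partial equilibria. Larger families were built in [5] and compared with $H$ on examples in [6].

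The classical uniqueness theorems for entropy [7–9] assume that the functional is a sum or an integral over states, and reduce the question to a functional equation. Without that assumption, Gorban's functions show that exact uniqueness is false. A quantitative question remains:

*How many nonlinear reactions must be added to the master equation before every universal Lyapunov function is close to a function of $H$, uniformly in the number of states?*

One might expect the number to grow with $n$. A single collision $A_1+A_2\rightleftharpoons A_3+A_4$ restricts only four partial derivatives, so it seems possible to repair an $f$-divergence by a correction in these four variables.

We show that one reaction is enough. Assume that it conserves the number of particles and changes at least three components, that all linear transitions are allowed, and that $p_i^*/p_j^*\le\Lambda$. Then every sublevel set of a convex universal Lyapunov function is a sublevel set of $H$ up to a dilation about $P^*$ by a bounded factor (Theorem 1). This holds at every distance from equilibrium, with a bound independent of $n$. For densities bounded above and below, the agreement with $H$ becomes exact as $n\to\infty$ (Theorem 2).

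The proof converts a deviation spread over many states into a deviation of one state, and back. This takes up to about $\ln n$ stages, so a fixed loss at each stage would destroy the result. We make one reaction serve all the stages in turn, with summable losses.

Several ingredients have predecessors. Averaging is known to imitate rearrangement when the states are finely divided or a memory is added [10–12]; Proposition 2 is a rough finite version. Chains of elementary engines that multiply a potential are familiar in the theory of thermal machines [13], where each stage has its own engine. The proof of Theorem 2 uses the idea that a state from which no work can be extracted is a Gibbs state [14,15]. Its conclusion parallels the asymptotic role of free energy under thermal operations [16].

## 2. Master Equation with One Reaction and Three Elementary Operations

Fix a positive equilibrium $P^*$ with $p_i^*/p_j^*\le\Lambda$ for all $i,j$. A positive distribution $P$ has *density* $\rho_i=p_i/p_i^*$, *deviation* $x_i=\rho_i-1$ and *potential* $\mu_i=\ln\rho_i$.

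Fix a reaction $\sum\alpha_iA_i\rightleftharpoons\sum\beta_iA_i$. We assume that $\gamma=\beta-\alpha$ has $r\ge3$ nonzero coordinates and that $\sum\gamma_i=0$. The kinetic equations are
$$\frac{dP}{dt}=\sum_{i>j}k_{ij}(\rho_j-\rho_i)(e_i-e_j)+k(\rho^\alpha-\rho^\beta)\gamma,\qquad k_{ij},k\ge0. \tag{1}$$

**Definition 1.** A *universal Lyapunov function* is a convex function on the open simplex that does not increase along positive solutions of (1), for any $k_{ij},k\geq 0$. An *invariant set* is a nonempty, convex, relatively closed subset of the open simplex that is forward-invariant for all these equations.

Nonempty sublevel sets of universal Lyapunov functions are invariant sets. By the decomposition theorem in [4], the class of functions does not change if detailed balance is dropped in the linear part of (1).

Below, $\mathcal K$ is an invariant set, regarded as a set of deviations. It contains $0$, and $a\mathcal K+b\mathcal K\subseteq(a+b)\mathcal K$ for $a,b\ge0$. The positive constants $c,C,n_0$, and those in $O(\cdot)$, depend only on $\Lambda$ and the nonzero coordinates of $\gamma$.

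Write $\langle u\rangle=\sum p_i^*u_i$ and $\hat u=u-\langle u\rangle$, and let $\chi_S=\widehat{1_S}$. Put $w_i=p_i^*/\min_jp_j^*\in[1,\Lambda]$ and $w(S)=\sum_{i\in S}w_i$. The *content* of a set $S$ is $\sum_{i\in S}w_ix_i$. A *block* is a set on which $x$ is constant.

We measure entropy by
$$\Phi(x)=\sum_i\phi(|x_i|),\qquad \phi(s)=s\ln(1+s).$$
The function $\phi$ is convex and increasing, $\phi(s)\ge s^2/2$ for $s\le1$, and $\lambda^2\phi(s)\le\phi(\lambda s)\le\lambda\phi(s)$ for $0\le\lambda\le1$. Let $h(s)=s\ln s-s+1$. Then $H=\sum p_i^*h(\rho_i)$, and $h(1+s)$ is comparable with $\phi(|s|)$ for $s\ge-1$. Hence
$$c\,\Phi(x)\le nH(P)\le C\,\Phi(x). \tag{2}$$

One of the two signs occurs at least twice in $\gamma$. Multiply $\gamma$ by a nonzero number so that this sign is positive and the positive coordinates sum to $1$. The support of $\gamma$ then splits into nonempty sets $G_0,G_1,G_2$ with coordinate sums $-1$, $\theta$, $1-\theta$, where $0<\theta<1$.

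**Proposition 1.** *The following operations preserve $\mathcal K$.*

1. *Averaging: replace $x$ on any set by its weighted mean.*
2. *Transfer: move content from a block to a disjoint block of lower density, without reversing their order.*
3. *Conversion: take disjoint blocks $B_j\supseteq G_j$, $j=0,1,2$, and change their contents by $-\xi$, $\theta\xi$, $(1-\theta)\xi$. The final densities must be positive, and the final potentials must satisfy*
$$\xi\,\bigl(\mu_{B_0}-\theta\mu_{B_1}-(1-\theta)\mu_{B_2}\bigr)\ge0. \tag{3}$$

*Proof.* Averaging is the limit of the master equation with all transitions inside the set. A transfer is a convex combination of the initial state and its average over the two blocks.

The bracket in (3) is the affinity $-(\gamma,\mu)$. It strictly decreases with the extent, so it has the sign of $\xi$ at every point of the segment before the end. From such a point the reaction makes a short step in the required direction, and averaging over the three blocks returns the state to the segment, further along. Since $\mathcal K$ is relatively closed, it contains the whole segment. ∎

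## 3. Rearrangement and Change of Sign

In Sections 3 and 4 we assume $n\ge n_0$, with $n_0$ sufficiently large.

**Proposition 2.** *Let $x\in\mathcal K$, $d=\langle|x|\rangle$ and $\langle y\rangle=0$.*

1. *If $|y_i|\le d$ for all $i$, then $y\in C\mathcal K$.*
2. *Let $\sigma$ be a permutation and $K\ge0$. If each $y_i$ is within $Kd$ of the segment between $0$ and $x_{\sigma(i)}$, then $y\in C(1+K)\mathcal K$.*

*Proof.* 1. Let $S$ run over the initial segments of the states, ordered by decreasing $x_i$. The broken line through the points $(\langle1_S\rangle,\langle x1_S\rangle)$ is concave, vanishes at $0$ and $1$, and has maximum $d/2$. Take $|S|=\lfloor n/2\rfloor$. Averaging over $S$ and over its complement gives $\lambda\chi_S$ with
$$\lambda=\frac{\langle x1_S\rangle}{\langle1_S\rangle(1-\langle1_S\rangle)}\ge \frac d2 .$$

Call a set *balanced* if its size lies between $n/5$ and $4n/5$. If $S,T$ are balanced and one contains the other, then averaging $\chi_S$ over $T$ and over $T^c$ gives $\lambda\chi_T$ with $\lambda\ge c$. Any two balanced sets are joined by a chain
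$$S\supseteq S'\subseteq S'\cup T'\supseteq T'\subseteq T,\qquad |S'|=|T'|=\lceil n/5\rceil .$$
Thus $d\chi_T\in C\mathcal K$ for all balanced $T$.

Every other $\chi_S$ is a sum of two balanced ones. If $|S|<n/5$, use $\chi_S=\chi_{S\cup T}+\chi_{T^c}$ with $T\cap S=\emptyset$ and $|T|=\lfloor n/2\rfloor$. If $|S|>4n/5$, pass to complements. Finally, $y$ lies in the convex hull of the vectors $2d\chi_S$.

2. Let $|S|\le n/3$. Choose $T$ disjoint from $S\cup\sigma S$ and a bijection $\tau:S\to T$. Put $\lambda=1/(1+\Lambda)$. A transfer between two states can move either one by the fraction $\lambda$ of the way to the other.

Average over the complement of $\sigma S$. For each $i\in S$, move $\tau(i)$ by the fraction $\lambda$ towards $\sigma(i)$. Average over the complement of $T$. Move each $i\in S$ by the fraction $\lambda$ towards $\tau(i)$, and average over the complement of $S$.

These operations do not increase $\langle|x|\rangle$, so each of the three large blocks has deviation $O(d)$. The final coordinates are therefore $\lambda^2x_{\sigma(i)}1_S(i)+O(d)$.

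Any set splits into four sets of size at most $n/3$. By convexity, for every $t\in[0,1]^n$ the set $\mathcal K$ contains a vector with coordinates $\frac14\lambda^2t_ix_{\sigma(i)}+O(d)$. Hence $\frac14\lambda^2y$ differs from an element of $\mathcal K$ by a vector of zero mean with coordinates $O((1+K)d)$. Apply item 1 to this difference. ∎

Fix a set $B$ of $\lceil n/2\rceil$ states that contains $G_2$ and avoids $G_0\cup G_1$. We call it the *bath*. Let $W$ be the complement of $B\cup G_0\cup G_1$, so that $|W|\ge0.45n$. For a vector $u$ supported in $W$, let $[u]$ be the vector of zero mean that equals $u$ outside $B$ and is constant on $B$.

**Proposition 3.** *If $[u]\in\mathcal K$ and $|u_i|\le1$ for all $i$, then $-[u]\in C\mathcal K$.*

*Proof.* By convexity we may first multiply $u$ by a small constant. Put $d=\langle|[u]|\rangle$ and $\lambda=1/(1+r\Lambda)$, and let $\eta>0$ be a small constant. Average over $W^c$. Then treat the states $i\in W$ one after another. If $W^c$ currently has deviation $b$, put $a=u_i-b$ and proceed as follows.

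- By a transfer between $i$ and $G_1$, bring $G_1$ to the deviation $b+\lambda a$.
- Make a conversion with $B_j=G_j$ and $\xi=-\eta a$. This brings $G_2$ to $b-\eta'a$, where $\eta'=(1-\theta)\eta/w(G_2)$.
- Average over $\{i\}\cup(W^c\setminus G_2)$, and call the resulting deviation $b'$.
- Move $i$ by the fraction $\lambda$ towards $G_2$, and average over $W^c$.

Suppose that all densities stay in $[1/2,2]$. Before the conversion, the affinity has the sign of $-a$ and absolute value at least $\theta\lambda|a|/2$. The conversion changes it by $O(\eta|a|)$, so (3) holds for small $\eta$.

Let $d^*$ be the largest value of $\langle|x|\rangle$ up to a given moment. Then $|b|,|b'|\le Cd^*$. Only conversions can increase $\langle|x|\rangle$, each by at most $2\eta|a|/n$. Hence $d^*\le d+C\eta(d+d^*)$, and $d^*\le2d$ for small $\eta$. By induction all deviations remain $O(\max|u_i|)$, so the initial scaling does keep the densities in $[1/2,2]$.

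The state $i$ ends with deviation $-\lambda\eta'u_i+O(d)$. Thus $\mathcal K$ contains $-\lambda\eta'[u]+O(d)$, and Proposition 2(1) removes the error. ∎

## 4. The Ladder

In this section all deviations outside $B$ are nonnegative and $B$ is a block. Its potential $\mu_B$ is therefore nonpositive. Any state outside $B$ can be *emptied*, that is, brought to deviation $0$ by a transfer to the bath.

### 4.1. Construction

We use a large constant $M\ge12$ and a small constant $\varepsilon$, chosen in this order. Let $t>0$ satisfy
$$M(1+t)\le\varepsilon^2n. \tag{4}$$
Put
$$\nu=\frac{\ln(1+t)}M,\qquad \nu_l=\nu\theta^l,\qquad \delta=\min\Bigl\{1,\sqrt{\nu t/n}\Bigr\}.$$
Then $\phi(t)=M\nu t$. Since $t/\nu\le M(1+t)\le\varepsilon^2n$, we have
$$\delta\le\nu,\qquad t\le\varepsilon n\delta,\qquad n\delta^2\le\nu t. \tag{5}$$
Let $L$ be the largest integer with $\nu_L\ge\delta$. Then $\nu_L<\delta/\theta$, and $L\le C\ln n$ because $\nu/\delta\le n$.

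A *ladder* consists of disjoint blocks $R_0,\dots,R_L\subset W$, the *rungs*, with
$$|R_l|=\bigl\lceil12r\Lambda\theta^{-2}(l+2)^4e^{3\nu}\bigr\rceil .$$
As $e^{3\nu}\le n^{1/4}$, it occupies at most $Cn^{1/4}\ln^5n\le n/10$ states. The rungs are initially empty.

The ladder works in one of two modes. In *ascent*, content moves towards $R_0$, and in *descent* it moves away from $R_0$. Rung $l$ has a *band* of potentials:
$$I_l=\nu_l\Bigl[2-\frac1{l+1},\,2-\frac1{l+2}\Bigr]\ \text{ in ascent},\qquad I_l=\nu_l\Bigl[2+\frac1{l+2},\,2+\frac1{l+1}\Bigr]-\delta\ \text{ in descent}.$$
In both modes $I_l\subseteq[\nu_l,3\nu_l]$, and its length is at least $\nu_l/(l+2)^2$. The potential of $R_l$ will always lie between $0$ and $\max I_l$. The rung is *full* if its potential is at least the midpoint of $I_l$.

For $l\ge1$ put
$$q_l=(l+1)^2,\qquad b_l=3r\Lambda\nu_{l-1}e^{3\nu},\qquad \xi_l=q_lb_l/\theta .$$
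The number $b_l$ bounds the content of $G_0$ or $G_1$ at any potential up to $3\nu_{l-1}$.

A *step* between $R_{l-1}$ and $R_l$ starts with $G_0$ and $G_1$ empty. Average over $B_0=R_l\cup G_0$ and over $B_1=R_{l-1}\cup G_1$. Make a conversion with $B_2=B$, taking $\xi=\xi_l$ in ascent and $\xi=-\xi_l$ in descent. Then empty $G_0$ and $G_1$.

To account for the losses, give rung $l$ the *price*
$$\pi_l=\theta^l\prod_{j=1}^l\frac{q_j-1}{q_j+1}\ \text{ in ascent},\qquad \pi_l=\theta^l\prod_{j=1}^l\frac{q_j+1}{q_j-1}\ \text{ in descent}.$$
Since $\prod_{j\ge2}\frac{j^2+1}{j^2-1}=\frac{\sinh\pi}{\pi}<4$, in both modes
$$\theta^l/4\le\pi_l\le4\theta^l. \tag{6}$$
The *value* of the ladder is $\Psi=\sum_l\pi_l\cdot(\text{content of }R_l)$.

**Proposition 4.** *Consider a step from a full rung to a rung that is not full. After it, the source lies in its band, the receiver does not exceed its band, and $\Psi$ has not decreased. In ascent the step preserves $\mathcal K$. In descent it does so if $\mu_B\ge-\delta$ at the end of the conversion.*

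*Proof.* Moving the potential of $R_l$ across half of its band requires content at least
$$\frac{|R_l|\,\nu_l}{2(l+2)^2}\ge2\max\{\xi_l,\xi_{l+1}\},$$
where $\xi_0=0$. The receiving block gains at most $\xi_l$ in the conversion, so it does not exceed its band. Hence at most $b_l=\theta\xi_l/q_l$ is discarded from each of $G_0$ and $G_1$. The net changes of content are as follows.

- In ascent, $R_l$ loses between $\xi_l$ and $\xi_l(1+1/q_l)$. The rung $R_{l-1}$ gains between $\theta\xi_l(1-1/q_l)$ and $\theta\xi_l$.
- In descent, $R_{l-1}$ loses between $\theta\xi_l$ and $\theta\xi_l(1+1/q_l)$. The rung $R_l$ gains between $\xi_l(1-1/q_l)$ and $\xi_l$.

The source loses at most $2\xi_l$ and stays in its band. The prices are chosen so that these bounds give $\Delta\Psi\ge0$.

Emptying $G_0$ and $G_1$ does not change the rungs, so their final potentials are those at the end of the conversion. In ascent, $\min I_l=\theta\max I_{l-1}$ and $\mu_B\le0$, which gives (3). In descent, $\max I_l=\theta\min I_{l-1}-(1-\theta)\delta$, which gives (3) when $\mu_B\ge-\delta$. ∎

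The rungs together with $G_0\cup G_1$ never hold more content than
$$C_0\nu e^{6\nu}\le C_0(e^{7\nu}-1)\le7C_0t/M.$$
Here $C_0$ does not depend on $M$ or $L$, because $\sum(l+2)^4\theta^l$ converges. Fix $M$ so large that this content is at most $t/16$. By (6),
$$\Psi\le t/4. \tag{7}$$

### 4.2. Collecting Entropy in One State

**Proposition 5.** *Let $u\ge0$ be nonzero and supported on at most $n/5$ states of $W$, and let $[u]\in\mathcal K$. There are $i\in W$ and $t$ satisfying (4) such that $[te_i]\in\mathcal K$ and $\phi(t)\ge c\,\Phi(u)$.*

*Proof.* Define $t$ by $\phi(t)=c_1\Phi(u)$, where the small constant $c_1$ is chosen after $\varepsilon$. The bath has positive density, so $\sum u_i\le\Lambda n$ and $\Phi(u)\le\phi(\Lambda n)$. Hence $t\le\sqrt{c_1}\Lambda n$, and (4) holds for small $c_1$ and large $n_0$.

It suffices to reach a deviation of at least $t$ in one state of $W$, since everything else can be sent to the bath. In particular, we may assume that all $u_i<t$.

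*A large block is enough.* Suppose that a block $R\subset W$ of $m\le n/5$ states has deviation $a<t$, and that $ma\ge Kt$ for a large constant $K$. Empty everything else outside $B$. Put
$$a'=\min\bigl\{t,(1+a)^{1/\sqrt\theta}-1\bigr\},\qquad m'=\lceil ma/(Ka')\rceil\le m,$$
and choose $R'\subset W\setminus R$ of size $m'$.

Average over $B_0=R\cup G_0$. Convert with $B_1=R'\cup G_1$, $B_2=B$ and $\xi=w(B_1)a'/\theta$, so that $R'$ reaches the deviation $a'$. For large $K$,
$$\xi+w(G_0)a\le C(ma/K+t)\le(1-\sqrt\theta)\,w(R)a .$$
Thus $B_0$ keeps a deviation of at least $\sqrt\theta\,a$. Its potential is then at least $\sqrt\theta\ln(1+a)\ge\theta\ln(1+a')$, and (3) holds.

This operation multiplies the potential by $1/\sqrt\theta$, unless it reaches $\ln(1+t)=M\nu$, and it gives $m'a'\ge ma/K$. Let
$$J=\lceil2\ln M/\ln(1/\theta)\rceil,\qquad N=K^J.$$
After at most $J$ repetitions we are done, provided that we start from a block with
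$$m\le n/5,\qquad \ln(1+a)\ge\nu,\qquad ma\ge Nt. \tag{8}$$
The constant $N$ does not depend on $\varepsilon$ or $c_1$.

Put $\lambda_i=\ln(1+u_i)$. One of the sets $\{\lambda_i\ge\nu\}$ and $\{\lambda_i<\nu\}$ carries at least half of $\Phi(u)$.

*High potentials.* In the first case $\sum_{\lambda_i\ge\nu}u_i\ge t/(2c_1)$, because $\lambda_i\le\ln(1+t)$. Averaging over this set gives (8) for small $c_1$.

*Low potentials.* In the second case, place an ascending ladder outside the support of $u$. Choose also an empty block in $W$, disjoint from both, of size
$$m=\lceil Nt/(e^\nu-1)\rceil\le N\varepsilon^2n+1\le n/10 .$$
We call it the *collector*. It satisfies (8) once its potential reaches $\nu$, and this takes content at most $\Lambda(N+1)t$.

Call $i$ a *supplier* if $6\nu_L\le\lambda_i<\nu$. Assign it to the smallest $l=l(i)$ with $6\nu_l\le\lambda_i$, so that $\theta^{l(i)}\ge\theta\lambda_i/(6\nu)$. It can transfer half of its content to this rung, because its potential remains at least $\lambda_i/2\ge3\nu_l$. Call this half its *quota*.

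By (5), the states with $\lambda_i<6\nu_L$ contribute at most $Cn\delta^2\le C\nu t$ to $\Phi(u)$. By (6), the total value of the quotas is therefore
$$\sum_{\text{suppliers}}\frac{\pi_{l(i)}w_iu_i}2\ge\frac\theta{48\nu}\Bigl(\frac{\Phi(u)}2-C\nu t\Bigr)=\frac\theta{48}\Bigl(\frac M{2c_1}-C\Bigr)t. \tag{9}$$

Apply the following rules until the collector reaches potential $\nu$ or no rule applies.

- If $R_0$ is full, transfer from it to the collector, stopping when $R_0$ reaches the bottom of its band.
- Otherwise, if some rung is full, take the full rung with the least index $l$ and make a step to $R_{l-1}$.
- If no rung is full, let a supplier with unused quota feed its rung until the rung is full or the quota is used.

All these operations preserve $\mathcal K$. The process is finite: the total supply is finite, and each completed action of the first two kinds lowers the total content of the rungs by an amount bounded away from zero.

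If the collector did not reach potential $\nu$, all quotas would be used. By Proposition 4 and (7), their value would be at most $t/4+\Lambda(N+1)t$. This contradicts (9) for small $c_1$. ∎

### 4.3. Spreading Entropy over Many States

**Proposition 6.** *Let $t$ satisfy (4), and let $[te_i]\in\mathcal K$ with $i\in W$. Let $v\ge0$ be supported on at most $n/5$ states of $W\setminus\{i\}$, and suppose that*
$$\Phi(v)\le\varepsilon^2\phi(t)/M,\qquad \sum_jv_j\le\varepsilon n .$$
*Then $[v]\in\mathcal K$.*

*Proof.* Put $V=\sum v_j$ and $\lambda_j=\ln(1+v_j)$. Jensen's inequality gives $(V/n)^2/2\le\Phi(v)/n$. Together with $V\le\varepsilon n$, this yields
$$V\le2\varepsilon n\delta. \tag{10}$$

Place a descending ladder outside $\{i\}\cup\operatorname{supp}v$. We bring the states $j$ to the deviations $v_j$ one after another.

If $\lambda_j>\nu$, fill $j$ directly from $i$. Otherwise let $l(j)$ be the largest $l\le L$ with $\nu_l\ge\lambda_j$. Then
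$$\theta^{l(j)}\le\frac{\lambda_j+\delta}{\theta\nu}.$$
Make this rung full, and transfer from it to $j$ until $j$ is finished or the rung reaches the bottom of its band. Finitely many repetitions finish $j$.

Rungs are made full by induction on $l$. The rung $R_0$ is filled to the midpoint of its band from the state $i$. While $R_l$ is not full, make $R_{l-1}$ full and perform a step. Each step adds at least $\xi_l(1-1/q_l)$, so this terminates.

It remains to check the transfers from $i$ and the condition on the bath in Proposition 4. The following estimates use only the arithmetic of the contents and hold throughout the schedule.

Steps do not decrease $\Psi$. The content taken from $i$ is therefore at most $\Psi$, plus the value delivered from the rungs, plus the direct deliveries. By (5)–(7) and (10), it is at most
$$\frac t4+\frac{4\Lambda}{\theta\nu}\sum_jv_j(\lambda_j+\delta)\le\frac t4+C\varepsilon t\le\frac t2 .$$
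Thus $x_i\ge t/2$ at all times. This exceeds every $v_j$, and also $e^{3\nu}-1\le3t/M$. So all transfers from $i$ are allowed.

The total content outside the bath is at most $\Lambda t+\Lambda V+t/16\le C\varepsilon n\delta$. For small $\varepsilon$ the deviation of the bath is at least $-\delta/2$, so $\mu_B\ge-\delta$. All steps are therefore allowed.

Finally, empty the ladder and the state $i$. ∎

## 5. Uniqueness of Entropy up to a Dilation

Collecting followed by spreading gives the main result.

**Theorem 1.** *Let $\gamma$ have zero sum and $r\ge3$ nonzero coordinates, and let $\Lambda\ge1$. There is $\kappa>0$, depending only on these coordinates and on $\Lambda$, with the following property. Let $n\ge r$ and $p_i^*/p_j^*\le\Lambda$. If an invariant set of (1) contains $P$, then it contains $P^*+\kappa(Q-P^*)$ for every distribution $Q$ with $H(Q)\le H(P)$. In particular, every convex universal Lyapunov function of (1) satisfies*
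$$H(Q)\le H(P)\quad\Longrightarrow\quad F\bigl(P^*+\kappa(Q-P^*)\bigr)\le F(P). \tag{11}$$

*Proof.* Let $x$ and $y$ be the deviations of $P$ and $Q$. We may assume $x\ne0$. We have to show that $y\in C\mathcal K$.

First let $n\ge n_0$. One of the parts $x^+,x^-$ carries at least half of $\Phi(x)$. Place its $\lfloor n/5\rfloor$ largest coordinates in $W$ to form a vector $u\ge0$ with $\Phi(u)\ge c\Phi(x)$. Proposition 2(2) gives $[u]\in C\mathcal K$ for $x^+$, and $-[u]\in C\mathcal K$ for $x^-$. In the second case $u_j\le1$, and Proposition 3 gives $[u]\in C\mathcal K$ as well.

By Proposition 5 and (2), there are $i\in W$ and $t$ satisfying (4) with
$$[te_i]\in\mathcal K,\qquad \phi(t)\ge c\,\Phi(y).$$

Split each of $y^+$ and $y^-$ into six pieces with disjoint supports of size at most $n/5$. Let $v$ be a piece, and let $v'$ be a permutation of it supported in $W\setminus\{i\}$. We have $\Phi(v')\le C\phi(t)$ and $\sum v_j'\le\Lambda n$. Proposition 6 applies to a small constant multiple of $v'$, so $[v']\in C\mathcal K$. For the pieces of $y^-$, Proposition 3 also gives $-[v']\in C\mathcal K$.

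Proposition 2(2) returns the pieces to their places. Thus $\hat v\in C\mathcal K$ for the pieces of $y^+$, and $-\hat v\in C\mathcal K$ for the pieces of $y^-$. These twelve vectors sum to $y$.

Now let $r\le n<n_0$, and let $x_i$ be the largest coordinate of $x$. Averaging over the other states gives $\lambda\chi_{\{i\}}$ with $\lambda\ge c\|x\|_\infty$. Since $n\ge3$, the chain $\{i\}\subset\{i,j\}\supset\{j\}$ consists of proper subsets. Averaging along it, as in Proposition 2, gives $\|x\|_\infty\chi_{\{j\}}\in C\mathcal K$ for every $j$. By (2), $\|y\|_\infty\le C\|x\|_\infty$. The identity $y=\sum_j(y_j-\min y)\chi_{\{j\}}$ completes the proof. ∎

For a universal Lyapunov function $F$, define the nondecreasing function
$$g(s)=\sup\{F(P^*+\kappa(Q-P^*)):H(Q)\le s\}.$$
Then (11) reads
$$F\bigl(P^*+\kappa(P-P^*)\bigr)\le g(H(P))\le F(P).$$
In this sense $F$ is a monotonic function of $H$ up to a dilation of its argument.

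## 6. Examples

Let $P^*$ be the equidistribution.

**The reaction is needed.** Let $n$ be even. Give $P$ the deviation $\chi_{\{1\}}$, and give $Q$ the deviations $\pm c/\sqrt n$ on two halves of the states. For small $c$ we have $H(Q)\le H(P)$. Yet $\sum|p_i-p_i^*|\le2/n$, while $\sum|q_i-p_i^*|=c/\sqrt n$.

The total variation distance is universal for the linear transitions alone. For that mechanism, (11) therefore forces $\kappa\le C/\sqrt n$. The same pair shows that, once the reaction is added, no universal Lyapunov function stays within a bounded factor of the total variation as $n\to\infty$.

**The dilation is needed.** Let $n>r$, let $j$ lie outside the support of $\gamma$, and put
$$F(P)=\max\Bigl\{H(P),\ \frac2n\,h(\max\{\rho_j,1\})\Bigr\}.$$
This function is convex. Where the second term is strictly larger, $\rho_j>1$ and $h(\rho_j)>\sum_{i\ne j}h(\rho_i)$. There $\rho_j$ is the largest density and cannot increase under (1). Hence $F$ is universal.

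Give $P$ and $Q$ the deviations $a\chi_{\{i\}}$ and $a\chi_{\{j\}}$, with $i\ne j$ and $a\downarrow0$. Then $H(Q)=H(P)=F(P)$. Expanding (11) to second order in $a$ gives
$$\kappa^2\le\frac n{2(n-1)}.$$

**Even a large entropy gap can be reversed.** With the same $F$, take $P=\frac12e_i+\frac12P^*$ and $Q=\frac13e_j+\frac23P^*$. Then $H(P)-H(Q)=\frac16\ln n+O(1)$, whereas $F(Q)-F(P)=\frac16\ln n+O(1)$.

## 7. Large Systems with Bounded Densities

In the last example the densities grow with $n$. When they are bounded, no dilation is needed in the limit.

**Theorem 2.** *Fix the reaction and $\Lambda$ as in Theorem 1, and let $\varepsilon>0$ and $D>1$. For all sufficiently large $n$, depending only on these data, the following holds. Let $P$ and $Q$ have densities in $[1/D,D]$, and let $H(Q)\le H(P)-\varepsilon$. Then every invariant set of (1) that contains $P$ contains $Q$. In particular, $F(Q)\le F(P)$ for every convex universal Lyapunov function $F$.*

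*Proof.* Suppose that $P_n\in\mathcal K_n$ and $Q_n\notin\mathcal K_n$ are counterexamples with $n\to\infty$. We regard $\mathcal K_n$ as a set of densities and pass to subsequences freely. After intersecting with a sublevel set of $H$, we may assume $H\le\ln D$ on $\mathcal K_n$.

Since $H(P_n)\ge\varepsilon$ and the densities are bounded, $\langle|x|\rangle$ is bounded below for $P_n$. By Proposition 2(1), there is $\zeta>0$ such that $\mathcal K_n$ contains all densities within $\zeta$ of $1$ in the maximum norm.

Put $T\rho=1+(\rho-1)/(1-\lambda)$. Choose $\lambda>0$ so small that, on densities with values in $[1/D,D]$, the map $T$ takes values in $[1/(2D),2D]$ and raises $H$ by at most $\varepsilon/4$. Choose $0<\eta<\lambda\zeta/2$ so that $s\ln s$ varies by at most $\varepsilon/4$ on subintervals of $[0,D]$ of length $\eta$.

*The limit set.* Divide the states into *classes* according to the cell of an $\eta$-grid that contains the pair of densities of $P_n$ and $Q_n$. Represent the states by consecutive intervals of lengths $p_i^*$ in $[0,1]$, class after class. We may assume that the endpoints of the classes converge and that $H(P_n)$ converges.

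The probability densities on $[0,1]$ with $H(\rho)=\int\rho\ln\rho\le\ln D$ are uniformly integrable. They form a weakly compact metrizable subset of $L^1$. We may therefore assume that the closures of $\mathcal K_n$ converge in the Hausdorff sense to a weakly compact convex set $\mathcal K_\infty$.

The set $\mathcal K_\infty$ is preserved by averaging over intervals and by transfers between them. It is also preserved by conversions between *any* three disjoint intervals on which the density is constant, provided that the final densities there are positive and (3) is strict. Indeed, approximate the intervals by sets of states, put $G_j$ into the $j$th set, average, and apply Proposition 1. By uniform integrability, the states in $G_j$ and those at the ends of the intervals make no contribution in the limit.

*Maximizers are Gibbs densities.* Let $y$ be a nonconstant polynomial, and let $\rho$ maximize $\int y\rho$ on $\mathcal K_\infty$. Take distinct Lebesgue points $s_0,s_1,s_2$ of $\rho$. Averaging over intervals of length $\ell$ around them changes $\int y\rho$ by $o(\ell)$. Transfers and conversions of a small fixed multiple of $\ell$ change it in the first order. Maximality therefore gives $\rho(s_0)\le\rho(s_1)$ when $y(s_0)<y(s_1)$. It also gives
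$$y(s_0)<\theta y(s_1)+(1-\theta)y(s_2)\ \Longrightarrow\ \rho(s_0)\le\rho(s_1)^\theta\rho(s_2)^{1-\theta},$$
and the same implication with both inequalities reversed.

The level sets of $y$ are finite, so $\rho=f(y)$ almost everywhere for a nondecreasing $f$. Approach a continuity point of $f$ from both sides in the last two implications. For almost all $t_1,t_2$ in the range of $y$ we obtain
$$f(\theta t_1+(1-\theta)t_2)=f(t_1)^\theta f(t_2)^{1-\theta}.$$

If $f$ vanished below an interior point $t^*$ and were positive above it, we would get a contradiction by taking $t_1>t^*$ and $t_2$ just below $t^*$. Thus $f>0$ in the interior of the range. Applying $\partial_{t_1}\partial_{t_2}$ to the logarithm of the identity gives $(\ln f)''=0$ in the sense of distributions.

So $\rho=e^{a+by}$ with $b\ge0$. In fact $b>0$, because $\mathcal K_\infty$ contains all continuous densities sufficiently close to $1$. Among such normalized exponentials, $\int y\rho$ is strictly increasing in $b$. The maximizer $\rho_y$ is therefore unique.

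*The limit set is a sublevel set of $H$.* Let $y_\tau$ run along a segment of nonconstant polynomials. By uniqueness of the maximizer $\rho_\tau$, the convex function $\tau\mapsto\int y_\tau\rho_\tau$ is continuously differentiable, with derivative $\int\dot y_\tau\rho_\tau$. The implicit function theorem shows that $a$ and $b$ are continuously differentiable in $\tau$. Hence $\int y_\tau\dot\rho_\tau=0$, and
$$\frac{dH(\rho_\tau)}{d\tau}=\int(1+a+by_\tau)\dot\rho_\tau=0 .$$
Any two nonconstant polynomials are joined by a broken line of such polynomials. So $H(\rho_y)$ is a constant $H_0$.

The Gibbs inequality $H(\rho)\ge a+b\int y\rho$ shows that $\rho_y$ also maximizes $\int y\rho$ on $\{H\le H_0\}$. This set and $\mathcal K_\infty$ are convex and compact in the Hausdorff topology generated by the polynomials, and their support functions agree. Hence
$$\mathcal K_\infty=\{H\le H_0\}.$$

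*Return to finite $n$.* On each class of positive limiting length, a weak limit of the densities of $P_n$ stays in the corresponding grid interval. Thus $H_0\ge\lim H(P_n)-\varepsilon/4$.

Let $\bar\rho_n$ be the density of $Q_n$ averaged over each class. We may assume that it converges almost everywhere to a step function $\bar\rho$. Jensen's inequality and the choice of $\lambda$ give $H(T\bar\rho)\le H_0-\varepsilon/2$.

Inside one class of positive length, modify $T\bar\rho$ on a short interval. Replace it there by two constant pieces with values $1/(3D)$ and $3D$ and the same integral. If the interval is short enough, the result still belongs to $\mathcal K_\infty$.

Approximate this step function by elements of $\mathcal K_n$ and average over its pieces, merging the classes of vanishing length into one of them. By transfers to or from the two special blocks, give these small classes exactly the values of $T\bar\rho_n$. This moves a probability $o(1)$. Then average over the modified class.

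We obtain $\rho_n'\in\mathcal K_n$ with $\|\rho_n'-T\bar\rho_n\|_\infty\to0$. The density of $Q_n$ equals $(1-\lambda)\rho_n'+\lambda(1+z_n)$, where
$$\|z_n\|_\infty\le(\eta+o(1))/\lambda\le\zeta$$
for large $n$. By convexity $Q_n\in\mathcal K_n$, a contradiction. ∎

## 8. Discussion

The partial equilibria criterion of [4] treats each reaction separately, and one more reaction adds only one condition. Its effect is nevertheless global, because the linear transitions can bring any potentials to the reacting states. Every such change wastes some entropy. On rung $l$ of the ladder the wasted fraction is $O(l^{-2})$, and the convergence of this series makes $\kappa$ independent of $n$.

Theorem 1 also limits forward-invariant peeling. For the mechanism (1), a convex set produced by any peeling that retains a point $P$ must retain a $\kappa$-scaled copy of the whole set $\{H\le H(P)\}$. Adding reactions only reduces the classes of invariant sets and Lyapunov functions. Both theorems therefore hold for every mechanism on the simplex that contains (1).

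The proofs use convexity, the complete graph of linear transitions, and the bound on the ratios of equilibrium probabilities. We have not determined how far these assumptions can be weakened. The constant $\kappa$ given by the proof is small, and its best value for a binary collision remains open.

## References

1. Rényi, A. On measures of entropy and information. *Proc. 4th Berkeley Symp. Math. Statist. Probab.* 1961, 1, 547–561.
2. Csiszár, I. Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizität von Markoffschen Ketten. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 1963, 8, 85–108.
3. Morimoto, T. Markov processes and the H-theorem. *J. Phys. Soc. Jpn.* 1963, 18, 328–331.
4. Gorban, A.N. General H-theorem and entropies that violate the second law. *Entropy* 2014, 16, 2408–2432. Postprint with Appendix: arXiv:1212.6767.
5. Gorban, A.N. New universal Lyapunov functions for non-linear reaction networks. arXiv:1902.05351.
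6. Mirkes, E.M. Universal Gorban's entropies: Geometric case study. arXiv:2004.14249.
7. McKean, H.P. Entropy is the only increasing functional of Kac's one-dimensional caricature of a Maxwellian gas. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 1963, 2, 167–172.
8. Vedenyapin, V.V. On the uniqueness of Boltzmann's H-function. *Dokl. Akad. Nauk SSSR* 1977, 233.
9. Gorban, P. Monotonically equivalent entropies and solution of additivity equation. arXiv:cond-mat/0304131.
10. Cherny, A.S.; Grigoriev, P.G. Dilatation monotone risk measures are law invariant. *Finance Stoch.* 2007, 11, 291–298.
11. Kolmes, E.J.; Fisch, N.J. Recovering Gardner restacking with purely diffusive operations. arXiv:2009.03882.
12. Czartowski, J.; de Oliveira Junior, A.; Korzekwa, K. Thermal recall: Memory-assisted Markovian thermal processes. *PRX Quantum* 2023, 4, 040304.
13. Silva, R.; Manzano, G.; Skrzypczyk, P.; Brunner, N. Performance of autonomous quantum thermal machines: Hilbert space dimension as a thermodynamical resource. *Phys. Rev. E* 2016, 94, 032120.
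14. Pusz, W.; Woronowicz, S.L. Passive states and KMS states for general quantum systems. *Commun. Math. Phys.* 1978, 58, 273–290.
15. Lenard, A. Thermodynamical proof of the Gibbs formula for elementary quantum systems. *J. Stat. Phys.* 1978, 19, 575–586.
16. Brandão, F.G.S.L.; Horodecki, M.; Oppenheim, J.; Renes, J.M.; Spekkens, R.W. Resource theory of quantum states out of thermal equilibrium. *Phys. Rev. Lett.* 2013, 111, 250404.
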